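# A Short Proof of the Multi-letter Rate-Privacy Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Asoodeh, Alajaji and Linder showed that a deterministic function of $n$ conditionally independent observations can have entropy rate approaching the worst-case conditional min-entropy while leaking almost nothing about the private variable. We prove this in a few lines, using one counting estimate and an explicit filter of von Neumann–Elias type. The filter either erases or outputs an exactly uniform symbol, so only the erasure indicator can leak. We then use the same idea to calculate the optimal asymptotic rate at every positive leakage level.

## I. Introduction

A company holds many noisy measurements $Y_1,\dots,Y_n$ of one private attribute $X$ of Alice. Taken together, the measurements may all but identify $X$. The company would like to publish a summary $Z=f(Y^n)$ that retains much of the information in the measurements and says almost nothing about Alice. How large can the entropy of such a summary be?

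Entropy-based measures of privacy in source coding go back to Yamamoto [2]. The tradeoff in which utility and leakage are both mutual informations was formulated as the *rate-privacy function* by Asoodeh, Alajaji and Linder [1], and as the *privacy funnel* by Makhdoumi et al. [3]; see also [4]. Our subject is the main asymptotic result of [1], its Theorem 2, which says that the min-entropy $H^*_\infty(Y|X)$ is an achievable rate with vanishing leakage.

The proof in [1] builds nearly equiprobable bins separately for each value of $X$, and decodes $X$ from $Y^n$ to decide which bins to use. It then estimates total variation distances and converts them into entropies by a continuity lemma. The shortest alternative we know is random hashing, as in the leftover hash lemma [5] and privacy amplification [6]. We compare it with our proof in Remark 3.

Our filter comes from the older problem of simulating a fair die with a coin of unknown bias. Von Neumann [7], Hoeffding and Simons [8] and Elias [9] exploited the fact that all rearrangements of an i.i.d. sequence are equally likely. Hayashi [10] gave a universal fixed-length generator with approximately uniform output, and Seroussi and Weinberger [11] studied exactly uniform generators through the method of types.

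The map we use is what Procedure E2 of [11] becomes for the target set $\{1,M\}$, so neither the map nor its conditional uniformity is new. Our contribution is the observation that it proves the privacy theorem directly, *provided that failure is published as a separate symbol*. All dependence on $X$ then passes through one nearly constant bit. No decoder, distance estimate, continuity lemma or random coding is needed.

Section II sets up the problem, and Section III contains the whole proof of the bound. Section IV is a supplement, which shows that the limits written in [1] exist and calculates them.

## II. Problem Formulation and the Multi-letter Rate-Privacy Function

Let the *private data* $X$ and the *observable data* $Y$ take values in finite sets $\mathcal X$ and $\mathcal Y$, with $P_X(x)>0$ for all $x$. Logarithms are to base 2, and $h$ is the binary entropy function. Given $X=x$, the observations have distribution
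$$P_{Y^n|X}(y^n|x)=\prod_{i=1}^nP_{Y|X}(y_i|x).$$
A *deterministic privacy filter* is a function $f$ on $\mathcal Y^n$. The best rate under leakage $\epsilon>0$ is
$$\tilde g_{n,\epsilon}(X;Y):=\frac1n\max_{f:\ I(X;f(Y^n))\le\epsilon}H(f(Y^n)).\tag{1}$$
The min-entropy is
$$H^*_\infty=H^*_\infty(Y|X):=-\log\max_{x,y}P_{Y|X}(y|x).$$
Thus each sequence $y^n$ has probability at most $2^{-nH^*_\infty}$ given any $x$, and hence also unconditionally. The assertion of [1, Theorem 2] is
$$\lim_{\epsilon\to0}\lim_{n\to\infty}\tilde g_{n,\epsilon}(X;Y)\ge H^*_\infty(Y|X).\tag{2}$$

*Remark 1.* In (1) and (2) we have corrected three slips in the printed formulation. There, the factor $1/n$ appears in both the definition and the theorem, and the output alphabet is limited to $|\mathcal Y|$ letters. Either of these would force the limit to be zero. The constraint is also printed as $I=\epsilon$, which no filter meets unless $\epsilon$ lies in a certain countable set. The proof in [1] uses exponentially many output letters and bounds the leakage only from above, so (2) is the statement it addresses. Remark 2 recovers the equality constraint up to an exponentially small error.

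## III. A Proof of the Min-Entropy Bound

A *type class* is the set of all rearrangements of a sequence in $\mathcal Y^n$. Its members are equally likely given any $x$. A class is determined by its letter counts, so there are at most $(n+1)^{|\mathcal Y|}$ classes.

**Theorem 1.** *For every $P_{XY}$ and every $\epsilon>0$,*
$$\liminf_{n\to\infty}\tilde g_{n,\epsilon}(X;Y)\ge H^*_\infty(Y|X).$$

*Proof.* We may assume $H^*_\infty>0$. Fix $0<R<H^*_\infty$ and put $M=\lceil2^{nR}\rceil$. Cut each type class into blocks of $M$ sequences, leaving fewer than $M$ over. Let $f$ number the members of each block $1,\dots,M$ and send every leftover sequence to an erasure symbol $e$. Put $Z=f(Y^n)$. Counting the leftover sequences gives
$$p:=\Pr(Z=e)\le(n+1)^{|\mathcal Y|}\,2^{nR}\,2^{-nH^*_\infty}\longrightarrow0.\tag{3}$$

Given $X=x$, each block contributes the same probability to each of the $M$ numbers. So, unless it is erased, $Z$ is exactly uniform on $\{1,\dots,M\}$, whatever $x$ is. With $B=1_{\{Z=e\}}$, we therefore have the Markov chain $X\to B\to Z$, and
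$$I(X;Z)\le H(B)=h(p),\qquad H(Z)\ge H(Z|B)=(1-p)\log M.\tag{4}$$
Hence, for large $n$, the filter is feasible in (1) and $\tilde g_{n,\epsilon}(X;Y)\ge(1-p)R$. Let $n\to\infty$ and then $R\uparrow H^*_\infty$. ∎

The filter depends only on $\mathcal Y$, $n$ and $R$, and its leakage decays exponentially. Since (3) also holds conditionally on each $x$, every $P_{Z|X}(\cdot|x)$ is exponentially close to uniform in total variation, as in the construction of [1].

**Example 1.** For $\mathcal Y=\{0,1\}$ and $n=M=2$, the filter is von Neumann's rule: $01\mapsto1$, $10\mapsto2$, and $00,11\mapsto e$.

*Remark 2.* Suppose $H^*_\infty>0$ and $0<\epsilon\le I(X;Y)$, and take $n$ large. Append the indicators $1_{\{Y^n=y^n\}}$ to $Z$ one at a time. The entropy never decreases. The leakage rises by at most $h(2^{-nH^*_\infty})$ at each step and ends at $I(X;Y^n)\ge\epsilon$. The last feasible filter in this sequence therefore has rate at least $(1-p)R$ and leakage within $h(2^{-nH^*_\infty})$ of $\epsilon$.

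*Remark 3.* The hashing argument [5], [6] draws $f$ at random and computes the expected collision probability of $f(Y^n)$ given $x$. It applies Jensen's inequality once to pass from collision entropy to Shannon entropy, and again to average over $f$. Finally it selects a good $f$. That argument is also short, and it applies beyond memoryless observations, but it does not exhibit the filter. The proof above replaces all of these steps by the count (3) and an exact symmetry.

## IV. Min-Entropy vs. the Optimal Rate

Nothing in this section is needed for Theorem 1. Write
$$a(x):=H(Y|X=x),\qquad A:=a(X),\qquad \mathcal A:=\{a(x):x\in\mathcal X\}.$$

### A. The same filter at a higher rate

Min-entropy entered the proof only through (3), and (4) needs nothing more than $p\to0$. The following standard consequence of the law of large numbers can therefore replace (3).

**Lemma 1.** *Let $0<R<a(x)$. If $S_n\subset\mathcal Y^n$ contains at most $\lceil2^{nR}\rceil$ sequences of each type class, then $P_{Y^n|X}(S_n|x)\to0$.*

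*Proof.* Choose $R<R'<a(x)$ and condition on $X=x$. The members of $S_n$ with probability at most $2^{-nR'}$ have total probability at most $(n+1)^{|\mathcal Y|}\lceil2^{nR}\rceil2^{-nR'}\to0$. The sequences with probability above $2^{-nR'}$ also have vanishing total probability, because $-\frac1n\log P_{Y^n|X}(Y^n|x)\to a(x)$ in probability. ∎

Thus the unchanged filter proves Theorem 1 with $H^*_\infty$ replaced by $\min_xH(Y|X=x)\ge H^*_\infty$.

### B. Calculation of the limit

Define
$$\Gamma_\epsilon:=\max\{E[V]:\ V\le A\text{ a.s.},\ I(A;V)\le\epsilon\},\tag{5}$$
where the maximum is over channels $P_{V|A}$ from $\mathcal A$ to $\mathcal A$. The feasible set is compact and contains the constant $V=\min\mathcal A$. One may think of $V$ as the rate at which the filter publishes. This rate cannot exceed the available entropy $A$, and it is itself visible to the public.

**Theorem 2.** *For every $P_{XY}$ and every $\epsilon>0$, we have $\lim_{n\to\infty}\tilde g_{n,\epsilon}(X;Y)=\Gamma_\epsilon$. Moreover,*
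$$\lim_{\epsilon\to0}\lim_{n\to\infty}\tilde g_{n,\epsilon}(X;Y)=\min_{x\in\mathcal X}H(Y|X=x).\tag{6}$$

The value in (6) is the familiar intrinsic randomness rate of a mixed source [12], [13]; see [14] for extraction independent of a channel input. Our upper bound follows the information-spectrum approach of [13]. We have not seen the formula (5) for fixed $\epsilon$ elsewhere.

*Proof.* **Upper bound.** Let $Z_n=f_n(Y^n)$ attain (1), and put $L_n=-\frac1n\log P_{Z_n}(Z_n)$, so that $E[L_n]=\tilde g_{n,\epsilon}(X;Y)$. Since $P_{Z_n}(Z_n)\ge P_{XY^n}(X,Y^n)$,
$$L_n\le-\frac1n\log P_X(X)-\frac1n\sum_{i=1}^n\log P_{Y|X}(Y_i|X).$$
The right side is almost surely bounded by a constant $C$ independent of $n$, and it tends to $A$ in probability. For fixed $\delta>0$, the event $G_n=\{L_n\le A+\delta\}$ thus has probability tending to one.

Let $V_n$ be the least element of $\mathcal A$ that is at least $L_n-\delta$, or $\max\mathcal A$ if there is none. On $G_n$ we have $L_n-\delta\le V_n\le A$, and so
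$$E[L_n]\le E[V_n]+\delta+C\Pr(G_n^c).$$
Also $I(A;V_n)\le\epsilon$, because $V_n$ is a function of $Z_n$. Every limit point of the laws of $(A,V_n)$ on the finite set $\mathcal A^2$ is therefore feasible in (5). Hence $\limsup_nE[L_n]\le\Gamma_\epsilon+\delta$, and $\delta$ is arbitrary.

**Lower bound.** Fix $0<\delta<1$. Take $V$ attaining (5), and independently replace it by $0$ with probability $\delta$. Call the result $W$ and put $Q=P_{W|A}$. Then $W\le A$ and $E[W]=(1-\delta)\Gamma_\epsilon$. Convexity of mutual information in the channel gives $I(A;W)\le(1-\delta)\epsilon$.

For a type class $T$, let $\hat a(T)$ be a point of $\mathcal A$ nearest to the entropy of its empirical distribution. If $T_n$ is the class of $Y^n$, the law of large numbers gives $\Pr(\hat a(T_n)=A)\to1$.

Put $M_w=\lceil2^{n(1-\delta)w}\rceil$. From each class $T$, and for each positive $w\in\mathcal A$, cut
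$$\left\lfloor Q(w|\hat a(T))\,|T|/M_w\right\rfloor$$
blocks of size $M_w$ and tag them $w$. The total size of these blocks is at most $|T|$, so they can be chosen disjoint. Make each remaining sequence a block of size $M_0=1$ with tag $0$.

Let $Z$ consist of the tag $W_n$ of the block containing $Y^n$ and the position of $Y^n$ in that block. Given $X$ and $W_n$, the position is uniform on $\{1,\dots,M_{W_n}\}$. As in (4),
$$I(X;Z)=I(X;W_n),\qquad H(Z)\ge E[\log M_{W_n}]\ge n(1-\delta)E[W_n].\tag{7}$$

We claim that $\Pr(W_n=w|X=x)\to Q(w|a(x))$ for all $x$ and $w$. It suffices to treat $w>0$. Since $Y^n$ is conditionally uniform on its class,
$$0\le E\big[Q(w|\hat a(T_n))\,\big|\,X=x\big]-\Pr(W_n=w|X=x)\le\sum_TP_{Y^n|X}(T|x)\min\Big\{1,\frac{M_w}{|T|}\Big\}.$$
The expectation tends to $Q(w|a(x))$. If this limit is zero, the first inequality proves the claim. Otherwise $w\le a(x)$. The sum is the conditional probability of a set containing $\min\{|T|,M_w\}$ sequences of each class, so it vanishes by Lemma 1 with $R=(1-\delta)w$. This proves the claim.

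It follows that $I(X;W_n)\to I(A;W)<\epsilon$ and $E[W_n]\to(1-\delta)\Gamma_\epsilon$. By (7), the filter is feasible for large $n$, and $\liminf_n\tilde g_{n,\epsilon}(X;Y)\ge(1-\delta)^2\Gamma_\epsilon$. Now let $\delta\to0$.

**The limit $\epsilon\to0$.** Any limit point of maximizers in (5) has $V$ independent of $A$ and $V\le A$ almost surely. This forces $V=\min\mathcal A$, and (6) follows. ∎

**Example 2.** Let $P_{Y|X}$ be a binary symmetric channel with crossover probability $0.1$. The bound (2) gives $-\log0.9\approx0.152$. Here $A$ is constant, so the optimal rate is $h(0.1)\approx0.469$ for every $\epsilon>0$.

## V. Conclusion

The multi-letter bound of [1] follows by cutting type classes into equal blocks, publishing the position within the block, and erasing the few sequences left over. The leakage is at most the entropy of the erasure indicator. The same filter approaches the optimal rate $\min_xH(Y|X=x)$ for vanishing leakage, and using several block sizes gives the optimal rate for every positive leakage.

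## References

[1] S. Asoodeh, F. Alajaji, and T. Linder, "Notes on information-theoretic privacy," in *Proc. 52nd Allerton Conf.*, 2014; arXiv:1510.02318.

[2] H. Yamamoto, "A source coding problem for sources with additional outputs to keep secret from the receiver or wiretappers," *IEEE Trans. Inf. Theory*, vol. 29, no. 6, pp. 918–923, 1983.

[3] A. Makhdoumi, S. Salamatian, N. Fawaz, and M. Médard, "From the information bottleneck to the privacy funnel," arXiv:1402.1774, 2014.

[4] S. Asoodeh, M. Diaz, F. Alajaji, and T. Linder, "Information extraction under privacy constraints," arXiv:1511.02381, 2015.

[5] R. Impagliazzo, L. A. Levin, and M. Luby, "Pseudo-random generation from one-way functions," in *Proc. 21st ACM STOC*, 1989, pp. 12–24.

[6] C. H. Bennett, G. Brassard, C. Crépeau, and U. M. Maurer, "Generalized privacy amplification," *IEEE Trans. Inf. Theory*, vol. 41, no. 6, pp. 1915–1923, 1995.

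[7] J. von Neumann, "Various techniques used in connection with random digits," *Nat. Bur. Standards Appl. Math. Ser.*, vol. 12, pp. 36–38, 1951.

[8] W. Hoeffding and G. Simons, "Unbiased coin tossing with a biased coin," *Ann. Math. Statist.*, vol. 41, no. 2, pp. 341–352, 1970.

[9] P. Elias, "The efficient construction of an unbiased random sequence," *Ann. Math. Statist.*, vol. 43, no. 3, pp. 865–870, 1972.

[10] M. Hayashi, "Second-order asymptotics in fixed-length source coding and intrinsic randomness," *IEEE Trans. Inf. Theory*, vol. 54, no. 10, pp. 4619–4637, 2008; arXiv:cs/0503089.

[11] G. Seroussi and M. J. Weinberger, "Optimal algorithms for universal random number generation from finite memory sources," arXiv:1412.2192, 2014.

[12] S. Vembu and S. Verdú, "Generating random bits from an arbitrary source: Fundamental limits," *IEEE Trans. Inf. Theory*, vol. 41, no. 5, pp. 1322–1332, 1995.

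[13] T. S. Han, *Information-Spectrum Methods in Information Theory*. Springer, 2003.

[14] M. Bloch, "Channel intrinsic randomness," in *Proc. IEEE Int. Symp. Inf. Theory*, 2010.
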